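# Complete Repair of Atomic Read/Write Programs for Branching-Time Specifications without Nexttime

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the following *program repair problem*: given a finite atomic read/write program $P$ and a temporal formula $\eta$, decide whether $P$ can be made to satisfy $\eta$ by deleting arcs and inserting read/write synchronization code. The inserted code may wait, and may use any number of new local states and shared variables. Programs are closed and run by interleaving, without failures or fairness assumptions.

We show that the problem is decidable for CTL\* without the nexttime operator, for any number of processes, and that a finite repair exists whenever any repair does. For CTL without nexttime, it reduces to one SAT instance whose size is polynomial in $P$ and its state graph and exponential in $\eta$. This case is NEXPTIME-complete, and is in EXPTIME for a fixed number of processes. With nexttime, the problem is undecidable for two processes.

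We extend the decision procedure to the synthesis of read/write programs from a specification alone. We also characterize the finite Kripke structures that read/write programs can realize up to stuttering.

## 1 Introduction and Motivation

Attie and Saklawi [AS07] repair a Kripke structure by asking a SAT solver which transitions to delete. Their method is complete for deletion. For an atomic read/write program, however, deletion is a weak tool. A write has no guard, so it cannot be disabled in one global state and kept in another. Many repairs therefore need new code, such as flags, turn variables and waiting states. In [AS07] the additions are left to the user or to heuristics. An answer of "unsatisfiable" then leaves open whether a larger addition would have worked.

We ask whether the search over all possible additions can be decided. If the specification has only universal path quantifiers, one can run a centralized solution under a global lock. This fails for branching time, because granting the lock removes choices that the specification may require to stay open. Some specifications can be met by deleting transitions from the state graph, but by no read/write repair (Section 5.1).

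**Our contribution.** For CTL\* without nexttime, we show that whenever a repair exists, there is one that works in *rounds*. In a round, a few arcs are offered concurrently and each process takes at most one. Once some process has moved, the others may withdraw their offers. The number of offers per round is at most one more than the number of existential subformulae, whatever the number of processes. This gives the following results.

- Repair and synthesis are decidable for CTL\* without nexttime, with a computable bound on the code that must be added.
- For CTL without nexttime, a single call to a SAT solver finds a repair or proves that none exists.
- That case is NEXPTIME-complete when the number of processes is part of the input. Synthesis with large atomic actions takes deterministic exponential time [EC82]. So, unless EXPTIME = NEXPTIME, no method of that cost is complete for read/write programs.
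- Allowing nexttime makes repair undecidable for two processes.

We use the program model of [AS07]. Tests block until they succeed, there is no environment, processes do not fail, and all interleavings count. Code may be inserted at every local state and may make processes wait for each other.

**Related work.** The closest earlier work is that of Attie and Emerson [AE01]. They synthesize a program with large atomic actions, split these into reads and writes, and remove the bad interleavings. Both [AE01] and [AS07] search within a structure chosen beforehand, so failure does not rule out other read/write solutions. Samanta [Sam12] synthesizes synchronization for given processes from CTL-like specifications. Vechev, Yahav and Yorsh [VYY10] insert atomic sections to enforce safety. We know of no earlier decision procedure for the existence of a read/write solution to a branching-time specification with unbounded additions.

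Distributed synthesis against an environment, over fixed communication variables, is undecidable in general [PR90, SF06]. Gastin and Sznajder [GS13] regain decidability for a class of specifications that do not constrain internal communication, and we also rely on hidden communication. Bollig et al. [B+26] classify two-process LTL synthesis under message adversaries. These positive results concern properties of individual runs. The difficulty here is to preserve choices. Van Glabbeek, Goltz and Schicke [GGS08] showed, for Petri nets, that distributing a system can destroy its branching structure.

Several ingredients are borrowed. The round protocol is a synchronizer in the spirit of [Awe85]. That frequent communication makes branching behavior tractable is the theme of [MTY05], where it is assumed of the system. Here we show that it can be imposed without losing repairability. May and must edges come from [LT88], and the use of one direction per existential subformula from [ES84]. The lower bounds adapt the team games of [PR79] and the comparison of two output streams in [PR90].

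Section 2 fixes notation. Section 3 defines the problem, states its complexity and presents the repair method. Section 4 treats synthesis and atomicity refinement, Section 5 gives examples, and Section 6 concludes. Appendix A contains the proofs.

## 2 Preliminaries

**Logic.** We write CTL\*∖X for CTL\* without nexttime, in negation normal form:

$$\varphi ::= \mathsf{true}\mid\mathsf{false}\mid p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid \mathsf A\psi\mid\mathsf E\psi,$$

$$\psi ::= \varphi\mid\psi\wedge\psi\mid\psi\vee\psi\mid\psi\,\mathsf U\,\psi\mid\psi\,\mathsf V\,\psi .$$

Here $\mathsf V$ is release, and the quantifiers range over infinite paths. In CTL∖X, every quantifier is applied to $\varphi\,\mathsf U\,\varphi'$ or $\varphi\,\mathsf V\,\varphi'$ for state formulae $\varphi,\varphi'$. We use the usual abbreviations.

We often read a path formula as an LTL formula whose atoms are its maximal state subformulae. It is then *monotone*: making more atoms true preserves its truth. It is also *stutter invariant*: repeating letters finitely often does not change its truth.

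**Programs.** An atomic read/write program $P=P_1\parallel\cdots\parallel P_K$ has shared variables with given initial values. The atomic propositions are partitioned into $AP_1,\dots,AP_K$. Process $P_i$ is a directed graph of local states, one of them initial. Each local state determines a value $L_i\subseteq AP_i$.

An arc between local states with different values of $L_i$ is a write to $L_i$. Every other arc is either a write $x:=d$ to one shared variable, or a test. A test has the form $x=d$, or $p\in L_j$ with $j\ne i$. A write is enabled whenever its process is at its source. A test is enabled if, in addition, it is true. The term "shared variable" never includes the $L_i$.

A global state consists of the local states and the values of the shared variables. Its label is $L_1\cup\dots\cup L_K$. The Kripke structure $M(P)$ consists of the reachable global states, and each transition executes one enabled arc. It is *total* if every state has a successor. We write $|M(P)|$ for its number of states. The size $|P|$ counts local states, arcs, propositions and values of variables.

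## 3 The Program Repair Problem

**Definition 1 (Instrumentation).** Let $Q$ be a read/write program with the same sets $AP_1,\dots,AP_K$ as $P$, with the shared variables of $P$, and with any number of *fresh* shared variables. Then $Q$ *instruments* $P$ if there are maps $h_i$ from the local states of $Q_i$ to those of $P_i$, preserving initial states and values of $L_i$, such that every arc $(u,\alpha,u')$ of $Q_i$ is of one of two kinds:

1. *original*: $(h_i(u),\alpha,h_i(u'))$ is an arc of $P_i$;
2. *added*: $h_i(u)=h_i(u')$, and $\alpha$ is a test or a write to a fresh variable.

Thus $Q$ may drop arcs, copy local states and insert code, but the inserted code never writes a variable of $P$. Applying the $h_i$ and forgetting the fresh variables maps each state $s$ of $M(Q)$ to a state $h(s)$ of $M(P)$. Finite paths are mapped to paths, up to repetition.

**Definition 2 (Repair).** $Q$ is a *repair* of $P$ with respect to $\eta$ if $Q$ instruments $P$, $M(Q)$ is total, and the initial state of $M(Q)$ satisfies $\eta$. We allow $Q$ to be infinite.

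**Definition 3 (Program repair problem).** Given a finite program $P$ and a formula $\eta$, decide whether $P$ has a repair with respect to $\eta$.

### 3.1 Complexity of the Program Repair Problem

The number $K$ of processes is part of the input unless we say that it is fixed.

**Theorem 1.** *Program repair is decidable for CTL\*∖X, and an instance that has a repair has a finite one. The problem is*

1. *in 2EXPTIME;*
2. *in EXPTIME for CTL∖X and each fixed $K$;*
3. *solvable in time polynomial in $|P|+|M(P)|$ for each fixed CTL\*∖X formula.*

**Theorem 2.** *Program repair for CTL∖X is NEXPTIME-complete.*

**Theorem 3.** *Program repair for CTL with nexttime is undecidable for $K=2$, whether or not repairs are required to be finite.*

### 3.2 Program Repair using Round Schemes

Fix $k\ge1$ and fresh *scratch* variables $y_1,\dots,y_k$ with domain $\{0,\dots,k\}$.

**Definition 4 (Round).** Let $g$ be a state of $M(P)$. An *offer* of process $i$ at $g$ is one of the following:

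- an arc of $P_i$ that leaves the local state of $P_i$ in $g$;
- a loop at that local state, labeled with a test (possibly of a scratch variable) or with a write to a scratch variable.

A *round of width $k$* at $g$ is a list $a_1,\dots,a_k$ of offers at $g$, each of which is enabled in $g$ when all scratch variables are $0$. Repetitions are allowed.

A *configuration* of the round is a triple $c=(B,g',\bar y)$. Here $B\subseteq\{1,\dots,k\}$ lists the offers taken so far, $g'$ is the current state of $P$, and $\bar y$ gives the scratch values. The start configuration is $c_0=(\emptyset,g,\bar 0)$.

There is a *step* from $c$ to $c\cdot j$ if $a_j$ is enabled in $(g',\bar y)$ and its process has no offer listed in $B$. The step executes $a_j$ and adds $j$ to $B$. We keep only the configurations reachable from $c_0$.

A configuration is determined by $B$ together with the subset of $B$ that holds the last write to each variable. It is also reached in at most $K$ steps. So a round has at most

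$$\kappa=\min\{3^k,(k+1)^K\}$$

configurations.

**Definition 5 (Round scheme).** A *round scheme* $\Sigma$ of width $k$ for $P$ has a finite set of nodes, with an initial node $v_0$. Each node $v$ has

- a state $g(v)$ of $M(P)$, where $g(v_0)$ is the initial state;
- a round of width $k$ at $g(v)$;
- for each configuration $c=(B,g',\bar y)\neq c_0$ of that round, a node $\mathit{next}(v,c)$ with $g(\mathit{next}(v,c))=g'$.

A *position* is a pair $(v,c)$, and it carries the label of the state of $P$ in $c$. For $c\ne c_0$, a *closing edge* leads from $(v,c)$ to $(\mathit{next}(v,c),c_0)$. The *may edges* are the closing edges and all steps. The *must edges* are the closing edges and the steps that leave a start configuration.

We evaluate formulae at positions, letting $\mathsf A$ range over infinite may paths and $\mathsf E$ over infinite must paths. We write $\Sigma\models\eta$ if $\eta$ holds at $(v_0,c_0)$.

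Every position has an outgoing must edge. The two kinds of edge express the cost of read/write atomicity. Each offer is guaranteed to be available at the start of a round. In return, the specification has to tolerate every combination of offers that could be taken before the processes notice each other.

Figure 1 turns a scheme into a program $\mathit{prog}(\Sigma)$. Its fresh variables are the scratch variables and a bit $\mathit{stop}$, all initially $0$, and mailboxes $z_1,\dots,z_K$, initially $\mathit{done}_0$.

```
TAKE-PART(i):
  1  await z_i = go_v for some node v
  2  either  execute an offer a_j of v that belongs to process i;
             stop := 1;  z_i := done_j
     or      await stop = 1;  z_i := done_0

Process i > 1 repeats TAKE-PART(i).

Process 1 starts with v = v_0 and repeats:
  OPEN   stop := 0;  y_1 := 0; ...; y_k := 0;
         z_1 := go_v; ...; z_K := go_v
  TAKE-PART(1)
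  CLOSE  for i = 1,...,K: await z_i = done_j for some j;
         let B be the set of nonzero j seen;
         read each shared variable written by an offer in B;
         v := next(v,c), for the configuration c so identified
```

*Figure 1: The program $\mathit{prog}(\Sigma)$.*

Each assignment to a shared variable is one write arc. Each await or read is a set of test arcs, one for each value accepted. Line 2 is a single local state, whose outgoing arcs are the offers and the test $\mathit{stop}=1$.

A local state consists of a local state of $P_i$, a control location and the remembered data. Line 1 accepts only nodes $v$ for which $g(v)$ contains the current local state of $P_i$. Process 1 updates $v$ on the last test of CLOSE. So $\mathit{prog}(\Sigma)$ instruments $P$, and its size is polynomial in $|P|$, $3^k$ and the number of nodes.

**Theorem 4 (Soundness).** *Let $\eta$ be in CTL\*∖X. If $\Sigma\models\eta$, then $\mathit{prog}(\Sigma)$ is a repair of $P$ with respect to $\eta$.*

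**Theorem 5 (Completeness).** *Let $\eta$ be in CTL\*∖X, with $k-1$ subformulae of the form $\mathsf E\psi$. If the finite program $P$ has a repair with respect to $\eta$, then some round scheme of width $k$ satisfies $\eta$ and has at most $|M(P)|\cdot2^{2^{O(|\eta|)}}$ nodes. For $\eta$ in CTL∖X, the bound is $|M(P)|\cdot 2^{O(|\eta|\log|\eta|)}$.*

**Corollary 1.** *Given $P$ and a CTL∖X formula $\eta$, one can construct a propositional formula that is satisfiable iff a repair exists. The construction takes time polynomial in $|P|$, $|M(P)|$ and $2^{|\eta|\log|\eta|}$. Each satisfying assignment encodes a scheme $\Sigma$ with $\Sigma\models\eta$.*

The repair algorithm submits this formula to a complete SAT solver. If the solver finds an assignment, the algorithm returns $\mathit{prog}(\Sigma)$. Otherwise no amount of added code repairs $P$.

## 4 Extensions of the Repair Method

### 4.1 Synthesis

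The *read/write synthesis problem* asks, given $\eta$ and $AP_1,\dots,AP_K$, whether some read/write program has a total state graph that satisfies $\eta$.

Define the *universal program* $U$ as follows. Process $U_i$ has one local state for each subset of $AP_i$, and an arc from each local state to every other. There are no shared variables. Every read/write program instruments $U$ for a suitable choice of initial state. Synthesis is therefore repair of $U$, tried for each initial state.

**Corollary 2.** *Read/write synthesis for CTL\*∖X is in 2EXPTIME, and finite programs suffice. For CTL∖X it is NEXPTIME-complete, and it is in EXPTIME for each fixed $K$.*

### 4.2 Atomicity Refinement

Suppose that a solution with large atomic actions is already known, and that we want a read/write program with the same branching behavior. Let $N$ be a finite total Kripke structure in which every state is reachable.

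A program $Q$ *realizes* $N$ if $M(Q)$ is total and there is a map $\lambda$ from $M(Q)$ to $N$ with the following properties. It preserves labels and the initial state. For every state $s$, the images of the infinite paths from $s$ are, up to finite repetitions, exactly the infinite paths of $N$ from $\lambda(s)$. By stutter invariance, $M(Q)$ and $N$ then satisfy the same CTL\*∖X formulae.

Realizability can be checked one state at a time.

**Theorem 6.** *Let $k=|N|+1$. Some read/write program realizes $N$ iff both of the following hold.*

1. *Each transition of $N$ changes the propositions of at most one process.*
2. *For each state $n$ without a self-loop, there are a round of $U$ of width $k$ at the label of $n$, and a label-preserving map $\mu$ from its configurations to $N$, such that:*
   - *$\mu(c_0)=n$;*
   - *each step is mapped to a transition of $N$ or leaves $\mu$ unchanged;*
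   - *$\{\mu(c_0\cdot1),\dots,\mu(c_0\cdot k)\}$ is the set of successors of $n$.*

*In that case a finite program realizes $N$.*

## 5 Examples

### 5.1 A Race That Cannot Be Repaired

Each of two processes sets its proposition $p_i$ once and then loops without changing anything. Let

$$\eta=\mathsf{AG}\neg(p_1\wedge p_2)\ \wedge\ \mathsf{AF}(p_1\vee p_2)\ \wedge\ \mathsf{AG}\big(\neg p_1\wedge\neg p_2\Rightarrow\mathsf{EF}p_1\wedge\mathsf{EF}p_2\big).$$

The state graph is repairable in the sense of [AS07]: delete the two transitions that enter the state with $p_1\wedge p_2$.

The program has no repair. By the second conjunct, a repair would reach a state where both propositions are false and every transition sets one of them. By the other two conjuncts, both writes are enabled there. Writes are unguarded, so both can be executed, which violates the first conjunct.

Without the second conjunct there is a repair. In alternate rounds, one of the two processes is offered a choice between its write and a scratch write. After either proposition is set, only scratch writes are offered.

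### 5.2 Barrier Synchronization

In the barrier example of [AS07], two processes cycle through four local states, numbered modulo 4, and must never be two apart. Add two requirements: both processes keep cycling, and from each state $(j,j)$ either process can be the first to advance.

A scheme of width 2 meets this specification. Its nodes are the twelve permitted states. At $(j,j)$ both processes offer to advance. The outcomes are $(j+1,j)$, $(j,j+1)$ and $(j+1,j+1)$, all of which are permitted. At every other node, both offers are copies of the arc of the process that is behind.

## 6 Conclusions

For specifications without nexttime, the additions needed to repair an atomic read/write program can be bounded in advance. This turns repair by SAT solving into a method for CTL∖X that is complete over all instrumentations. The price is NEXPTIME-completeness, which comes from the commutation of writes by different processes.

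The programs we construct synchronize all processes in every round, so they do not tolerate a process that stops cooperating. We have not treated scheduler fairness or uncontrollable environments, and we have not implemented the method. Finding a repair with little synchronization, once one is known to exist, is a natural next problem.

## Appendix A: Proofs

We prove soundness and completeness first, since the upper bounds depend on them. We use three standard facts.

- An LTL formula $\psi$ has an equivalent nondeterministic Büchi automaton with $2^{O(|\psi|)}$ states [VW94].
- A Büchi automaton with $m$ states has an equivalent deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities. It can be built in time polynomial in that bound and the size of the alphabet [Pit07].
- The winner of a finite parity game has a positional winning strategy. A game of size $S$ with $d$ priorities can be solved in time $S^{O(d)}$ [Zie98].

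### A.1 Proof of Theorem 4

Let $Q=\mathit{prog}(\Sigma)$.

**Lemma 1.** *There is a label-preserving map $\pi$ from the states of $M(Q)$ to the positions of $\Sigma$ that sends the initial state to $(v_0,c_0)$ and has the following properties.*

1. *The image of every infinite path is an infinite may path, up to finite repetitions.*
2. *Every must edge from $\pi(s)$ is, up to repetitions, the image of a finite path from $s$.*

*In particular, $M(Q)$ is total.*

*Proof.* We first show that the following holds whenever process 1 begins OPEN with node $v$: the state of $P$ is $g(v)$, all other processes are at line 1, and every mailbox holds a $\mathit{done}$ value. This is true initially. Assume that it is true at the start of some iteration.

No process passes line 1 until its mailbox is written, and by then $\mathit{stop}$ and the scratch variables have been reset. Each process passes line 1 at most once in the iteration, because it overwrites its mailbox before returning there. So each process takes at most one offer, and the offers taken form a sequence of steps of the round of $v$.

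After its reset, $\mathit{stop}$ is set only by a process that has taken an offer. Hence the first process to leave line 2 takes an offer.

Process 1 passes the awaits of CLOSE only when all processes have finished TAKE-PART. From then on nothing is written until the next OPEN. So process 1 learns the set $B\ne\emptyset$ of offers taken, which determines the local states of $P$. It also learns the final values of the shared variables that these offers wrote. It therefore identifies the configuration $c\neq c_0$ that was reached, and the assertion holds again for $\mathit{next}(v,c)$.

Define $\pi(s)=(v,c)$, where $v$ is the node held by process 1 and $c$ is the configuration reached by the offers taken in the current iteration. This depends only on $s$. The control location of process 1 shows which $\mathit{go}$ values have been sent. The control locations and mailboxes of their recipients then show which offers have been taken. If none has, then $c=c_0$. Otherwise the rest of $c$ is read off from $s$.

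Taking an offer moves $\pi$ along a step, and the last test of CLOSE moves it along a closing edge. All other transitions leave $\pi$ unchanged. An iteration contains boundedly many transitions, so property 1 follows.

For property 2, let $\pi(s)=(v,c)$. Suppose that $c=c_0$ and that the must edge is step $j$. No process has left line 2 in this iteration. Let process 1 complete OPEN, and let the owner of $a_j$ reach line 2. It can now take $a_j$, which is enabled in $c_0$.

Suppose instead that $c\ne c_0$, so that the must edge is the closing edge. Let process 1 complete OPEN, and let every process that has taken an offer complete TAKE-PART. There is at least one such process, so now $\mathit{stop}=1$. Let the remaining processes complete TAKE-PART through the second branch, and then let process 1 complete CLOSE. No further offer is taken, so this path has the required image.

Every position has a must edge to a different position, so $M(Q)$ is total. ∎

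We show by induction on the state formula $\varphi$ that, if $\varphi$ holds at $\pi(s)$, then it holds at $s$. The propositional cases are immediate.

Consider a path $\sigma$ of $M(Q)$ whose image is, up to finite repetitions, a path of $\Sigma$ that satisfies $\psi$. Label each state of $\sigma$ with the atoms of $\psi$ that hold at its image. The resulting word satisfies $\psi$ by stutter invariance. By the induction hypothesis, those atoms hold at the states themselves. So $\sigma$ satisfies $\psi$ by monotonicity.

If $\mathsf A\psi$ holds at $\pi(s)$, this argument applies to every infinite path from $s$, by property 1. If $\mathsf E\psi$ holds at $\pi(s)$, it applies to the path obtained by lifting a witnessing must path, edge by edge, with property 2. ∎

### A.2 Proof of Theorem 5

We first show that any $k$ arcs that are enabled together can be copied into a round.

**Lemma 2.** *Let $Q$ instrument $P$, and let $b_1,\dots,b_k$ be arcs enabled in a state $s$ of $M(Q)$. There are a round of width $k$ at $h(s)$ and a map $c\mapsto s_c$ from its configurations to states of $M(Q)$ such that:*

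- *$s_{c_0}=s$;*
- *$h(s_c)$ is the state of $P$ in $c$;*
- *for every step from $c$ to $c\cdot j$, the arc $b_j$ is enabled in $s_c$ and leads to $s_{c\cdot j}$.*

*Proof.* The arcs mention at most $k$ fresh variables. Rename these injectively to scratch variables. For each of them, rename its value in $s$ to $0$. Give the other values mentioned for it, of which there are at most $k$, distinct names in $\{1,\dots,k\}$. Applying this renaming and the maps $h_i$ to $b_j$ gives an offer $a_j$ that is enabled at the start.

For $c=(B,g',\bar y)$, define $s_c$ as follows. The process of $b_j$, for $j\in B$, is at the target of $b_j$. The shared variables of $P$ have their values in $g'$. The renamed variables have the values named by $\bar y$. Everything else is as in $s$.

The renaming is injective, so it preserves the truth of tests and the effect of writes. The three properties, and the reachability of $s_c$, follow by induction on the number of steps. ∎

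**A game.** Let $\mathsf E\psi_1,\dots,\mathsf E\psi_{k-1}$ be the existential subformulae of $\eta$. A *claim* at a state $g$ of $M(P)$ is a set $H$ of state subformulae of $\eta$ such that:

- every literal or constant in $H$ is true in $g$;
- if a conjunction is in $H$, so are both conjuncts;
- if a disjunction is in $H$, so is one of the disjuncts.

The players are Builder and Spoiler. Builder starts by choosing a claim that contains $\eta$, at the initial state of $P$.

From $(g,H)$, Builder chooses a round of width $k$ at $g$. For each configuration $c$, she also chooses a claim $H_c$ at the state of $P$ in $c$, with $H_{c_0}=H$. Spoiler then chooses a configuration $c\ne c_0$, and play continues from its state and claim. Builder always has a move, since she can offer scratch writes and keep the claim.

A *thread* of a play is obtained by selecting, in each round, a sequence of steps from $c_0$ to Spoiler's configuration, and listing the claims along these sequences. We evaluate path formulae on threads by treating an atom as true where it is claimed. Builder wins a play if both of the following hold.

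**(A)** On every thread, wherever $\mathsf A\psi$ is claimed, the suffix from that place satisfies $\psi$.

**(E)** Suppose that $\mathsf E\psi_j$ is claimed at the start of a round, and that Spoiler chooses $c_0\cdot j$ in that round and $c_0\cdot k$ in all later rounds. Then the thread from the start of that round, which is unique, satisfies $\psi_j$.

**Lemma 3.** *If $P$ has a repair $Q$ with respect to $\eta$, then Builder has a winning strategy.*

*Proof.* At $(g,H)$, Builder remembers a state $s$ of $M(Q)$ such that $h(s)=g$ and $H$ is the set of state subformulae true at $s$. She also remembers an infinite path $\sigma$ from $s$. She starts with the initial state of $M(Q)$ and any infinite path from it.

For each $j<k$ with $\mathsf E\psi_j\in H$, she picks a path $\sigma_j$ from $s$ that satisfies $\psi_j$. For every other $j\le k$ she sets $\sigma_j=\sigma$. Let $b_j$ be an arc that generates the first transition of $\sigma_j$. She plays the round given by Lemma 2, and lets $H_c$ be the set of state subformulae true at $s_c$.

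When Spoiler chooses $c$, she continues with $s_c$. If $c=c_0\cdot j$, she remembers the tail of $\sigma_j$. The index $j$ is unambiguous, because $c$ records $B=\{j\}$. For any other $c$, she remembers any infinite path from $s_c$. One exists because $M(Q)$ is total.

By Lemma 2, every thread lists the true state subformulae along a path of $M(Q)$, with one repetition between consecutive rounds. This path is infinite, since each round contributes a step. So (A) holds by stutter invariance. In the situation of (E), the path is $\sigma_j$, so (E) holds as well. ∎

Regard a play as an infinite word. Each letter consists of a round, its claims and Spoiler's choice. The alphabet is finite.

**Lemma 4.** *The plays that Builder loses are recognized by a Büchi automaton with $m$ states, where $m=2^{O(|\eta|)}$ in general and $m=O(|\eta|)$ for CTL∖X.*

*Proof.* For each subformula $\mathsf A\psi$ or $\mathsf E\psi$, take a Büchi automaton for $\neg\psi$ over claims. In CTL∖X, $\psi$ consists of one operator and two atoms, so this automaton has constant size.

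The automaton for plays waits, and then guesses a subformula and a place where it is claimed. For a violation of (A), it guesses a thread from that place and runs the automaton for $\neg\psi$ along it. Each transition processes the part of the thread that lies in one letter. One extra bit records whether an accepting state was visited in that part. No information about the thread has to pass between letters, because every thread leaves a round at Spoiler's configuration and enters the next at $c_0$.

For a violation of (E), it does the same from the start of a round, and also checks that Spoiler's choices have the prescribed form. The number of states is linear in the sum of the sizes of the automata for the formulae $\neg\psi$. ∎

Determinize this automaton, complement its parity condition, and form the product with the game. The result is a finite parity game $G$ with $O(m)$ priorities and the same winner. After her opening choice, Builder moves at triples $(g,H,q)$, where $q$ is a state of the deterministic automaton.

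**Lemma 5.** *If Builder wins $G$, then $\eta$ is satisfied by a scheme of width $k$ with at most $|M(P)|\cdot2^{|\eta|}\cdot2^{O(m\log m)}$ nodes.*

*Proof.* Fix a positional winning strategy. The nodes are the triples $(g,H,q)$ reachable under it. The strategy gives each node a round, and Spoiler's moves define $\mathit{next}$. Each position $(v,c)$ carries a claim $H_c$, and closing edges preserve claims.

We show by induction on formulae that every claimed formula holds at its position. The propositional cases follow from the definition of a claim.

Let $\mathsf A\psi$ be claimed at $(v,c)$, and take an infinite may path from there. Extend it backwards to the initial position. It has infinitely many closing edges, so its claims form a thread of a play that follows the strategy. By (A), the claims from $(v,c)$ onwards satisfy $\psi$. The claimed atoms of $\psi$ are true by the induction hypothesis. So the path satisfies $\psi$ by monotonicity.

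Let $\mathsf E\psi_j$ be claimed at $(v,c)$. If $c\ne c_0$, first follow the closing edge, which repeats the claim. Then take step $j$ and close. From then on, take step $k$ and close in every round. This is a must path. Its claims satisfy $\psi_j$ by (E) and stutter invariance. As before, the path itself then satisfies $\psi_j$.

The initial claim contains $\eta$, so the scheme satisfies $\eta$. ∎

Theorem 5 follows from Lemmas 3, 4 and 5. ∎

### A.3 Proof of Theorem 1

By Lemma 3, Lemma 5 and Theorem 4, the following are equivalent: a repair exists; Builder wins $G$; a finite repair exists. It remains to bound the cost of solving $G$.

Let $n=|P|+|\eta|$. There are $n^{O(1)}$ offers at each state, and hence $n^{O(k)}$ rounds. Each round can be given claims in at most $2^{|\eta|\kappa}$ ways. So $G$ can be built in time polynomial in

$$S=|M(P)|\cdot n^{k}\cdot2^{|\eta|\kappa}\cdot2^{m\log m},$$

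and solved in time $S^{O(m)}$. We have $|M(P)|\le2^{|P|}$ and $k\le|\eta|+1$.

1. In general, $m$ and $\kappa\le3^k$ are at most exponential in $|\eta|$, so the time is doubly exponential.
2. For CTL∖X and fixed $K$, both $m$ and $\kappa\le(k+1)^K$ are polynomial in $|\eta|$, so the time is singly exponential.
3. For fixed $\eta$, the numbers $k$ and $m$ are constant and $\kappa\le 3^k$, so the time is polynomial in $|P|+|M(P)|$. ∎

### A.4 Proof of Corollary 1

Guess a scheme within the CTL∖X bound of Theorem 5, compute its positions, and check that it is well formed. Each node has at most $3^k$ positions.

Evaluate $\eta$ with the CTL labeling algorithm [CES86], using may edges for universal subformulae and must edges for existential ones. Both edge relations are total, so the algorithm applies unchanged.

This check takes time polynomial in $|P|$, $|M(P)|$ and $2^{|\eta|\log|\eta|}$. The Cook–Levin construction turns it into a propositional formula whose satisfying assignments encode the accepted schemes. Theorems 4 and 5 give the equivalence. ∎

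### A.5 Proof of Theorem 2

*Membership.* The procedure of A.4 runs in nondeterministic exponential time.

*Hardness.* The following tiling problem is NEXPTIME-complete [Pap94]. We are given a set $T$ of tiles, relations $R_h,R_v\subseteq T^2$, a tile $t_0$, and a number $w\ge2$ in binary. We ask for a map $f:\{0,\dots,w-1\}^2\to T$ with $f(0,0)=t_0$ that sends horizontal neighbors into $R_h$ and vertical neighbors into $R_v$. Encode a cell by $r=2\lceil\log_2 w\rceil$ bits.

The program $P$ has $4r$ *flag* processes. They own the propositions $p_{\ell,b}$ and $p'_{\ell,b}$, one each, for $1\le\ell\le r$ and $b\in\{0,1\}$. Each has a single arc, which sets its flag. One further process, the *responder*, owns propositions $q_t$ and $q'_t$ for $t\in T$. For each pair $t,t'$, it has an arc from its initial state that writes $\{q_t,q'_{t'}\}$. Initially all propositions are false.

We use the following propositional formulae, all of polynomial size.

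- $\mathit{init}$ says that all propositions are false, and $\mathit{only}(p)$ says that $p$ alone is true.
- $\mathit{cell}$ says that exactly one of $p_{\ell,0},p_{\ell,1}$ holds for each $\ell$. These flags then spell a cell $e$. Likewise, $\mathit{cell}'$ says that the primed flags spell a cell $e'$.
- $\mathit{good}$ says that $\mathit{cell}$ and $\mathit{cell}'$ hold, and that the responder shows $\{q_t,q'_{t'}\}$ for a pair $t,t'$ that is *acceptable* for $e,e'$.

If $e$ or $e'$ lies outside the square, every pair is acceptable. Otherwise we require

$$e=e'\Rightarrow t=t',\qquad e=(0,0)\Rightarrow t=t_0,$$

$$e'=e+(1,0)\Rightarrow R_h(t,t'),\qquad e'=e+(0,1)\Rightarrow R_v(t,t').$$

The formula $\eta$ is the conjunction of:

1. $\mathit{init}\wedge\mathsf{AF}\neg\mathit{init}$;
2. $\mathsf{AG}(\mathit{init}\Rightarrow\mathsf E[\mathit{init}\ \mathsf U\ \mathit{only}(p)])\wedge\mathsf{AG}(p\Rightarrow\mathsf{AG}\,p)$, for each flag $p$;
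3. $\mathsf{AG}\big(\mathit{cell}\Rightarrow\bigvee_t\mathsf{AG}(\mathit{good}\Rightarrow q_t)\big)\wedge\mathsf{AG}\big(\mathit{cell}'\Rightarrow\bigvee_t\mathsf{AG}(\mathit{good}\Rightarrow q'_t)\big)$;
4. $\mathsf{AG}(\mathit{cell}\wedge\mathit{cell}'\Rightarrow\mathsf{EF}\,\mathit{good})$.

*A tiling gives a repair.* Let $f$ be a tiling, extended arbitrarily outside the square. Leave the flag processes unchanged. The responder goes through the $2r$ pairs of flags. For each pair, it waits until it sees one of the two flags set, and remembers which. This gives cells $e,e'$. It writes $\{q_{f(e)},q'_{f(e')}\}$, and then loops on a write to a fresh variable.

The state graph is total: an unset flag can be set, and if all flags are set the responder can move. Initially the responder is blocked, and flags are never cleared, so conjuncts 1 and 2 hold.

If the unprimed flags spell $e$ in some state, they spell $e$ in every later good state. The responder sees only flags that are set, so in such a state it shows $q_{f(e)}$. The same holds for the primed flags, which gives conjunct 3. If both cells are spelled, the responder can finish by itself and its answer is acceptable, which gives conjunct 4.

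*A solution gives a tiling.* Let $Q$ be any read/write program, with the same partition of the propositions, whose state graph is total and satisfies $\eta$. By conjunct 1, some reachable state $s$ satisfies $\mathit{init}$ and has no successor that satisfies $\mathit{init}$. By conjunct 2, for each flag $p$, the state $s$ has a successor that satisfies $\mathit{only}(p)$. Fix the write arc that generates this transition.

These writes are unguarded, belong to different processes and write different $L_i$. So any set of them can be executed from $s$, in any order, and the resulting global state does not depend on the order.

Let $s_e$ be the state reached by setting the unprimed flags that spell $e$. Let $f(e)$ be a tile that witnesses the first half of conjunct 3 at $s_e$. Define $s'_{e'}$ and $f'(e')$ in the same way from the primed flags.

The state reached by setting both groups of flags is reachable from $s_e$ and also from $s'_{e'}$. By conjunct 4, it can reach a good state. That state still spells $e,e'$, since flags stay set by conjunct 2. By conjunct 3, the responder's answer there is $f(e),f'(e')$. So this pair is acceptable for all $e,e'$. Taking $e=e'$ shows that $f=f'$ on the square, and hence $f$ is a tiling. ∎

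### A.6 Proof of Corollary 2

The universal program, its state graph and the number of its possible initial states are at most exponential in the size of the synthesis instance. The factor $|M(P)|\cdot n^k$ in A.3 therefore remains singly exponential, and so does the time bound in A.4. This gives the upper bounds.

The reduction in A.5 also proves hardness of synthesis, because its second direction applies to every read/write program. ∎

### A.7 Proof of Theorem 3

We reduce Post's correspondence problem. Let $(u_1,v_1),\dots,(u_r,v_r)$ be pairs of nonempty words. Add the pair $u_0=v_0=\#$, where $\#$ is a new letter.

Process $P_1$ produces, one letter per arc, any infinite concatenation $u_{j_1}u_{j_2}\cdots$ with $j_1\ne0$. Its local state is fully visible in $L_1$. It records the current index, the position and letter within the current word, the number $\alpha_1$ of letters produced, and the number $\beta_1$ of words begun. Both numbers are kept modulo 3. Initially they are $0$, and the letter and index are blank. Process $P_2$ does the same with the words $v_j$. Every arc changes $\alpha_i$, so every arc is a write to $L_i$.

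Let $D_\alpha$ say that $\alpha_1-\alpha_2$ is $0$ or $1$ modulo 3, and define $D_\beta$ likewise. The formula $\eta$ is the conjunction of:

1. $\mathsf{AG}(L_i=d\Rightarrow\mathsf{EX}\,L_i\ne d)$, for $i=1,2$ and each value $d$ that $L_i$ takes;
2. $\neg\mathsf E[D_\alpha\ \mathsf U\ (\alpha_1=\alpha_2\wedge\text{the letters differ})]$;
3. $\neg\mathsf E[D_\beta\ \mathsf U\ (\beta_1=\beta_2\wedge\text{the indices differ})]$;
4. $\neg\mathsf{EG}(D_\alpha\wedge\text{the letter of }P_1\text{ is not }\#)$.

*A solution gives a finite repair.* Let $j_1,\dots,j_t$ be a solution. Let each process follow the index sequence $j_1\cdots j_t\,0\,0\cdots$, which needs finitely many local states. Both processes can always move, so conjunct 1 holds.

On a path from the initial state that stays in $D_\alpha$, the true difference between the two letter counts is $0$ or $1$. One step later it lies between $-1$ and $2$. So whenever $\alpha_1=\alpha_2$ at such a point, the counts are equal, and therefore so are the letters. This gives conjunct 2, and conjunct 3 follows in the same way. On an infinite path within $D_\alpha$, both processes advance forever, which gives conjunct 4.

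*Any repair gives a solution.* By conjunct 1, each process, running alone from the initial state, can execute an infinite sequence of writes to its $L_i$. Fix one such sequence for each process. These arcs are original and unguarded, so every interleaving of the two sequences is a path.

Alternate single letters, starting with $P_1$. This path stays in $D_\alpha$. By conjuncts 2 and 4, the two infinite words are equal and contain $\#$.

Next let the processes alternate, starting with $P_1$, with each running until it begins its next word. This path stays in $D_\beta$. By conjunct 3, the two index sequences are equal. The indices before the first $0$ therefore form a solution, and it is nonempty because $j_1\ne0$. ∎

### A.8 Proof of Theorem 6

*Necessity.* Let $Q$ realize $N$ through $\lambda$. Every state of $N$ is an image, and so is every transition between distinct states. A transition of $Q$ changes at most one $L_i$, so condition 1 holds. Since $M(Q)$ is total, each of its transitions is mapped to a transition of $N$ or leaves $\lambda$ unchanged.

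Let $n$ have no self-loop. Then no infinite path of $M(Q)$ has constant image $n$. So some state $s$ has image $n$ and has no successor with image $n$. The images of the successors of $s$ are therefore exactly the successors of $n$. Choose $k$ arcs enabled in $s$, with repetitions if needed, that together reach all of these images. Apply Lemma 2 with $P=U$, and put $\mu(c)=\lambda(s_c)$. This gives condition 2.

*Sufficiency.* We build a scheme for $U$, together with a map $\mu$ from its positions to $N$. It has one node $(n,n')$ for each transition of $N$. The initial node is any node whose first component is the initial state of $N$.

If $n$ has no self-loop, give $(n,n')$ the round and the map from condition 2. A configuration $c\ne c_0$ leads to any node with first component $\mu(c)$.

If $n$ has a self-loop, put $\mu(c_0)=n$ and let all offers of $(n,n')$ belong to one process, so that only one of them can be taken.

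- Offer 1 changes the label of $n$ to that of $n'$, which is possible by condition 1. If the two labels are equal, it is a scratch write. Its configuration is mapped to $n'$, and leads to a node with first component $n'$.
- The other offers are scratch writes. Their configurations are mapped to $n$, and lead to $(n,n'')$, where $n''$ follows $n'$ in a fixed cyclic order on the successors of $n$.

Every may edge is mapped to a transition of $N$ or leaves $\mu$ unchanged. If the image of an infinite may path is eventually constant at $n$, then $n$ has a self-loop, since otherwise the first step of the next round would leave $n$. So the image of every infinite may path is an infinite path of $N$, up to finite repetitions.

Conversely, from a position mapped to $n$, any transition $(n,n')$ can be followed along must edges. First close the current round, if it has begun. If $n$ has no self-loop, take an offer whose configuration is mapped to $n'$. If it has one, pass through scratch writes to the node $(n,n')$ and take offer 1.

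By Lemma 1, the finite program $\mathit{prog}(\Sigma)$ for this scheme realizes $N$ through $\mu\circ\pi$. ∎
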